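# Recovery Thresholds for Exact and Relaxed Sparse Spectral Clustering on Dense Planted Partitions with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse spectral clustering (SSC) adds an entrywise $\ell_1$ penalty on $UU^\top$ to the spectral clustering objective. Experiments suggest that the exact problem on the Stiefel manifold clusters better than its convex relaxation. We prove that, for global minimizers, the advantage is polynomial in the number of clusters. We study the dense planted partition model with $n$ points, $k\to\infty$ clusters of equal size, and Rényi signal-to-noise ratio $\mathsf{snr}$.

If an offset of order $\sqrt{\log k}$ is added to all similarities, then the exact model with penalty $1/n$ returns a block diagonal matrix whose blocks are the clusters once $\mathsf{snr}\ge(1+\epsilon)\log n+C\log k$. For graphs this is the information-theoretic limit, with the sharp constant when $k=n^{o(1)}$ and up to a constant factor in general. Without the offset a new threshold appears. For graphs with between-cluster density below $1/2$ and $\log^2n\le k\le n^{2/3}/\log^4n$, it is $\log n+\sqrt k$, up to a factor $O(\sqrt{\log n})$. For graphs with $\log^2n\le k\le\sqrt n$, the convex relaxation needs $\mathsf{snr}$ of order $k$, whatever the offset and penalty. We do not claim that the exact model can be solved efficiently where the relaxation fails.

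## 1 Introduction

Spectral clustering [NJW02] embeds $n$ points by the bottom $k$ eigenvectors $U$ of a normalized Laplacian and then groups the rows of $U$. For perfectly separated clusters, $UU^\top$ is block diagonal. Lu, Yan and Lin [LYL16] proposed to encourage this structure by penalizing $\|UU^\top\|_1$, and solved a convex relaxation of the resulting problem. Wang et al. [Wan+19] designed a manifold proximal linear method (ManPL) for the unrelaxed problem and proved that its limit points are stationary. They observed cleaner blocks and better accuracy on simulated and single-cell data, and attributed the gain to removing the bias of the relaxation.

Stationarity does not say whether the exact problem is worth solving. It leaves open whether the solution is block diagonal, whether the blocks are the true clusters, and whether the exact model can succeed where the relaxation cannot. The answers are not obvious, because the penalty does not favor balanced clusters. It equals $n$ on the projector of every partition, and only $k$ on a coordinate projector.

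**Our Contribution.** We answer these questions for the dense planted partition model with $k\to\infty$ equal clusters. Let $p>q$ be the mean similarities within and between clusters, so that $\mathsf{snr}\asymp(p-q)^2n/k$. Recovery means that the minimizer itself is block diagonal with the correct blocks and is close to the planted projector. No rounding step is used.

| Model | Recovers with $\lambda=1/n$ if $\mathsf{snr}\ge$ | Fails on graphs for every $\lambda$ if $\mathsf{snr}\le$ |
|---|---|---|
| Exact, offset at least $C\sqrt{\log k}$ | $(1+\epsilon)\log n+C\log k$ | the known information-theoretic limit |
| Exact, no offset, $\log^2n\le k\le n^{2/3}/\log^4n$ | $(1+\epsilon)\log n+C\sqrt k$ | $c\sqrt{k/\log n}$, provided $q<1/2$ |
| Convex, any offset, $\log^2n\le k\le\sqrt n$ | $(1+\epsilon)\log n+Ck$ | $ck$ |

Up to logarithms, the smallest workable gaps $p-q$ in the three rows are
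$$k^{1/2}/\sqrt n,\qquad k^{3/4}/\sqrt n,\qquad k/\sqrt n .$$

The first row shows that a continuous spectral problem, with a penalty that depends only on $n$, is as accurate as maximum likelihood over partitions. The second row exhibits an obstruction specific to SSC, in which a few vertices act as hubs and fit the noise. We prove it as a case of a law for all ranks: allowing rank $r$ costs about $\sqrt r$ in $\mathsf{snr}$, until the convex threshold is reached near $r=k^2$. The main tool is an inequality for random matrices tested against positive semidefinite matrices of small rank and small $\ell_1$ norm (Lemma 4.3).

**Organization.** Section 2 reviews existing methods and guarantees. Section 3 defines the model, Section 4 states the results, and Section 5 concludes. Standard tools are collected in Appendix A, and the proofs are in Appendix B.

## 2 Existing Methods

Given a similarity matrix $S$ with degree matrix $D$, let $L=I-D^{-1/2}SD^{-1/2}$. We consider the family
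$$\min_{X\in\mathcal F_r}F(X):=\langle L,X\rangle+\lambda\|X\|_1,\qquad \mathcal F_r=\{0\preceq X\preceq I,\ \operatorname{tr}X=k,\ \operatorname{rank}X\le r\}. \tag{2.1}$$
For $r=k$ the feasible matrices are $X=UU^\top$ with $U^\top U=I_k$. This is the exact model, solved after smoothing in [Lu+18] and directly in [Wan+19]. For $r=n$ it is the convex relaxation of [LYL16], which was extended to several kernels in [PZ18]. We know of no earlier recovery threshold for either model.

Two lines of work on planted graphs are closest to ours.

1. *Information-theoretic limits.* No method recovers all clusters with high probability if $\mathsf{snr}\le(1-\epsilon)\log(n/k)$. This follows from [MNS16] after revealing all but two clusters. Recovery is also impossible if $\mathsf{snr}\le c\log n$ [CX16]. Combinatorial likelihood methods attain the first bound when $k=n^{o(1)}$ [ZZ16], and the second up to a constant [CX16].

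2. *Semidefinite programs.* Relaxations of maximum likelihood are optimal for $k=o(\log n)$ [ABKK17] and suboptimal for $k\gg\log n$ [CX16, HWX16]. The boundary case is treated in [GFL26]. Our Theorem 4.3 is the analogue of these results for convex SSC and serves as the baseline. The main new results are Theorems 4.1 and 4.2.

Our proofs borrow the product form of dual certificates from [IMPV17, PW17] and leave-one-out analysis from [AFWZ20]. They also use a Gaussian measure argument of Gluskin [Glu88]. Hiding negative entries under the all-ones matrix is a device used in [BKW20].

## 3 Sparse Spectral Clustering on Planted Partitions

**Assumption 3.1.** *The $n=ks$ points form clusters $K_1,\dots,K_k$ of size $s$, and $k\to\infty$. The numbers $0<q<\bar p<1$ are fixed, and $p\in(q,\bar p]$ may depend on $n$. The matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent and lie in $[0,1]$, with mean $p$ within clusters and mean $q$ between clusters.*

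We call $A$ a *graph* if its entries are Bernoulli. Put $\delta=p-q$ and
$$\mathsf{snr}=-2s\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)\asymp s\delta^2 .$$
We apply (2.1) to $S=A+bJ$, where $J$ is the all-ones matrix and $b\ge0$ is the *offset*. Offsets are familiar from regularized spectral clustering [ACBL13]. For a graph, increasing $b$ amounts to widening the bandwidth $h$ of the kernel $\exp(-(1-A_{ij})/h)$.

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. We write $X_-$ for the entrywise negative part and $X_{aa'}$ for the block $K_a\times K_{a'}$. The matrix $X_{\rm off}$ is $X$ with its diagonal blocks set to zero. Let $e_a=\mathbf 1_{K_a}/\sqrt s$ and $P^*=\sum_ae_ae_a^\top$. Constants depend only on $q$, $\bar p$ and $\epsilon$. "With high probability" (whp) means with probability tending to one.

**Definition 3.1.** *Problem (2.1) recovers the clusters if its minimizer $\hat P$ is unique, $\hat P_{ij}>0$ when $i$ and $j$ lie in the same cluster, $\hat P_{ij}=0$ otherwise, and $\|\hat P-P^*\|_F^2=o(k)$.*

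It is convenient to rescale the objective. Set
$$\ell=q+b,\qquad \nu=\ell(n\lambda-1),\qquad W=A-\mathbb EA,\qquad E=n\ell D^{-1/2}SD^{-1/2}-S,$$
and let $M=\delta sP^*+W+E$. We have $\mathbb EA=qJ+\delta sP^*-pI$ and $\|X\|_1=\langle J,X\rangle+2\|X_-\|_1$. Hence $n\ell F(X)=(n\ell+p)k-\Psi(X)$, where
$$\Psi(X)=\Psi_0(X)-\nu\|X\|_1,\qquad \Psi_0(X)=\langle M,X\rangle-2\ell\|X_-\|_1. \tag{3.1}$$
Thus (2.1) maximizes $\Psi$. The choice $\lambda=1/n$ gives $\nu=0$. The penalty then cancels the background similarity and charges only negative entries, at a price that grows with the offset.

## 4 Recovery Analysis

### 4.1 A Certificate with a Remainder

The first lemma builds the block diagonal candidate. It bounds the value of every competitor up to a single noise term.

**Lemma 4.1.** *(Certificate) For each $\epsilon>0$ there are $C_1,\beta>0$ with the following property. Suppose that $\mathsf{snr}\ge(1+\epsilon)\log n+C_1\log k$, and that $b\to\infty$ or $s/\log n\to\infty$. Then whp there are unit vectors $u_a$ supported on $K_a$ such that $\max_a\|u_a-e_a\|=o(1)$, the entries of $\sqrt s\,u_a$ on $K_a$ lie in $[\beta,C_1]$, and the following holds. Put $\hat P=\sum_au_au_a^\top$, $Q=I-\hat P$ and $h=\sum_au_a$. For $X\in\mathcal F_n$ define*
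$$Y=QXQ,\qquad \mathcal E(X)=s\operatorname{tr}Y+s\,h^\top(I-X)h+\|X_{\rm off}\|_1 .$$
*Then $\|Y\|_1\le C_1\mathcal E(X)$ and*
$$\Psi_0(\hat P)-\Psi_0(X)\ \ge\ \beta\delta\,\mathcal E(X)+\ell\|X_-\|_1-\langle W,Y\rangle. \tag{4.1}$$

The three thresholds come from three different bounds on $\langle W,Y\rangle$.

### 4.2 The Exact Model with an Offset

A projector is the sum of the outer products of its own columns. This identity, which the relaxation gives up, reduces the noise term to a statement about vectors.

**Lemma 4.2.** *In the setting of Lemma 4.1, whp every $X\in\mathcal F_k$ satisfies*
$$\langle W,Y\rangle\le C\sqrt{\log k}\,\big(\mathcal E(X)/\sqrt s+\|X_-\|_1\big).$$

**Theorem 4.1.** *(Optimal recovery) Under Assumption 3.1, for each $\epsilon>0$ there are $C,c>0$ such that the following holds. If*
$$\lambda=1/n,\qquad b\ge C\sqrt{\log k},\qquad \mathsf{snr}\ge(1+\epsilon)\log n+C\log k,$$
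*then whp the exact model recovers the clusters. Moreover, every $X\in\mathcal F_k$ satisfies*
$$F(X)-F(\hat P)\ge\frac{c\,\delta}{n(q+b)}\Big(s\|X-\hat P\|_F^2+\|X_{\rm off}\|_1\Big). \tag{4.2}$$

For constant $p>q$, the theorem allows $k$ of order $n/\log n$. Inequality (4.2) is global, so it converts the optimality gap of any iterate of ManPL into an error bound.

### 4.3 The Price of Rank

**Lemma 4.3.** *(Low-rank noise bound) Let $k\le r\le\min\{n,\,s^2/\log^{10}n\}$. Then whp every $Y\succeq0$ of rank at most $r$ satisfies*
$$\langle W,Y\rangle\le Cr^{1/4}\big(\sqrt s\,\operatorname{tr}Y+\|Y\|_1/\sqrt s\big).$$

The negative results use the next lemma, which handles all penalties at once.

**Lemma 4.4.** *(Comparison) Let $s\ge4$ and $\|E\|_\infty\le1$. Suppose that some $X^\circ\in\mathcal F_r$ satisfies $\Psi_0(X^\circ)\ge18u$ and $n\le\|X^\circ\|_1\le2n$, where $u\ge k$. Then, for every $\lambda\ge0$, no minimizer $X$ of (2.1) satisfies both $\langle P^*,X\rangle\ge k/2$ and $\langle M,X\rangle\le u$.*

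**Theorem 4.2.** *(Square-root law) Under Assumption 3.1, let $k\le r\le\min\{k^2,\,s^2/\log^{10}n\}$.*

*(a) For each $\epsilon>0$ there is $C$ such that, if $\lambda=1/n$, $b\ge0$ and $\mathsf{snr}\ge(1+\epsilon)\log n+C\sqrt r$, then whp (2.1) recovers the clusters.*

*(b) Let $A$ be a graph with $q<1/2$, and let $b=0$ and $k\ge\log^2n$. There is $c>0$ such that, if $\mathsf{snr}\le c\sqrt{r/\log n}$, then whp, for every $\lambda\ge0$, no minimizer $X$ of (2.1) has both $X_{\rm off}=0$ and $\langle P^*,X\rangle\ge k/2$. In particular, recovery fails.*

The exact model is the case $r=k$. The hypothesis on $r$ then holds whenever $k\le n^{2/3}/\log^4n$.

### 4.4 The Convex Relaxation

**Theorem 4.3.** *Under Assumption 3.1, let $r=n$ and $k\le\sqrt n$.*

*(a) For each $\epsilon>0$ there is $C$ such that, if $\lambda=1/n$, $b\ge0$ and $\mathsf{snr}\ge(1+\epsilon)\log n+Ck$, then whp (2.1) recovers the clusters.*

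*(b) Let $A$ be a graph and $k\ge\log^2n$. There is $c>0$ such that, if $\mathsf{snr}\le ck$, then whp, for all $\lambda\ge0$ and $b\ge0$, every minimizer satisfies $\|X-P^*\|_F^2\ge ck$.*

For example, take a graph with $k=n^{1/3}$. The convex relaxation needs $\mathsf{snr}\gtrsim n^{1/3}$. The exact model succeeds at $\mathsf{snr}\asymp n^{1/6}$ without an offset, and at $\mathsf{snr}\asymp\log n$ with one.

## 5 Conclusion

On dense planted partitions with many equal clusters, the exact SSC model is statistically stronger than its convex relaxation by a power of $k$. With an offset it reaches the information-theoretic limit.

These results concern global minimizers, and we do not prove that ManPL finds them. For $k\ll\sqrt n$, low-degree lower bounds [CMSW25] suggest that no efficient method can do so in the recovery regime when $\mathsf{snr}\ll k$. Our negative results describe the minimizer itself, not every possible post-processing of it. The factor $\sqrt{\log n}$ between the two parts of Theorem 4.2 remains open, as do sparse graphs and unequal clusters.

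## A Preliminaries

We use Hoeffding's inequality and four published results. Here $g$ is a standard Gaussian vector and $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$.

**(T1)** [BSS12] For vectors $z_j\in\mathbb R^m$ there are weights $w_j\ge0$, at most $4m$ of them nonzero, such that $\sum z_jz_j^\top\preceq\sum w_jz_jz_j^\top\preceq9\sum z_jz_j^\top$.

**(T2)** (Talagrand's comparison, [Ver18, §§8.5–8.6]) Let $T$ be a subset of the Euclidean unit ball containing $0$. Let $(Z_x)_{x\in T}$ satisfy $Z_0=0$ and $\|Z_x-Z_y\|_{\psi_2}\le\sigma\|x-y\|$. Then $\sup_TZ_x\le C\sigma(w(T)+z)$ with probability at least $1-2e^{-z^2}$.

**(T3)** [Mau91] For closed $\mathcal K$, we have $\mathbb E\exp(\operatorname{dist}(g,\mathcal K)^2/4)\le1/\mathbb P(g\in\mathcal K)$.

**(T4)** [Kha67, Sid67] If $\mathcal K$ is symmetric and convex and $\mathcal S$ is a symmetric slab, then $\mathbb P(g\in\mathcal K\cap\mathcal S)\ge\mathbb P(g\in\mathcal K)\,\mathbb P(g\in\mathcal S)$.

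The hypotheses of each theorem imply $s\ge c\log n$, which we assume from now on.

**Lemma A.1.** *Whp, for all $a,a'$, all $x\in\mathbb R^n$ and all $b\ge0$,*
$$\|W\|\le C\sqrt n,\qquad\|W_{aa'}\|\le C\sqrt s,\qquad\|We_a\|_\infty\le C\sqrt{\log n}, \tag{A.1}$$
$$|x^\top Wx|\le C\sqrt{\log k}\,\|x\|\big(\sqrt s\|x\|+\|x\|_1\big), \tag{A.2}$$
$$\|E\|_\infty\le C\big(\delta/k+\sqrt{\log n/n}\big). \tag{A.3}$$

*Proof.* For fixed unit vectors $x,x'$, the variable $x^\top Wx'$ is sub-Gaussian with an absolute constant. Nets and union bounds give (A.1) and $\|W\mathbf 1\|_\infty\le C\sqrt{n\log n}$. They also show that, for every $m\ge s$, each submatrix with at most $m$ rows and columns has norm at most $C\sqrt{m\log k}$.

For (A.2), take $m=\max\{s,\lceil\|x\|_1^2/\|x\|^2\rceil\}$. Sort the coordinates of $x$ by magnitude and split them into consecutive groups of size $m$. The norms of the groups sum to at most $\|x\|+\|x\|_1/\sqrt m\le2\|x\|$. Hence $|x^\top Wx|\le C\sqrt{m\log k}\|x\|^2$.

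For (A.3), use $D_{ii}=n\ell+\delta s-p+(W\mathbf 1)_i$ and $0\le S_{ij}\le1+b\le\ell/q$. ∎

We work on this event throughout. All $o(1)$ terms are uniform in the indices.

## B Proofs

### B.1 Proof of Lemma 4.1

Put $\mu=\delta\sqrt s$, so that $\mu\ge c\sqrt{\log n}$. By (A.3), $\|E\|_\infty\le C\delta/\sqrt k=o(\delta)$. Define
$$m_{ia}=\mathbf 1\{i\in K_a\}+(We_a)_i/\mu .$$
By (A.1), $|m_{ia}|\le C_0$, where $C_0\ge1$ depends only on $q$ and $\bar p$.

**Step 1: margins.** We find constants $\kappa,\gamma\in(0,1)$ such that whp, for all $i\in K_a$ and $a'\ne a$,
$$m_{ia}\ge\gamma,\qquad y_{ia'}:=\kappa m_{ia}-m_{ia'}\ge\gamma,\qquad3\delta y_{ia'}^2\le\kappa\ell. \tag{B.1}$$
Observe that
$$\delta s(m_{ia}-m_{ia'})=p+\sum_{j\in K_a}A_{ij}-\sum_{j\in K_{a'}}A_{ij}.$$
Take $t=\frac12\log\frac{p(1-q)}{q(1-p)}\le C\delta$. Among $[0,1]$-valued laws with a given mean, the Bernoulli law has the largest exponential moments. Therefore
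$$\mathbb Ee^{-t\delta s(m_{ia}-m_{ia'})}\le(1-p+pe^{-t})^s(1-q+qe^t)^s=e^{-\mathsf{snr}} .$$
The variable $m_{ia'}$ is centered and independent of $m_{ia}$, so Jensen's inequality gives the same bound for $\mathbb Ee^{-t\delta sm_{ia}}$. Hence each of the events $\{m_{ia}-m_{ia'}\le2\gamma\}$ and $\{m_{ia}\le2\gamma\}$ has probability at most $e^{-(1-C\gamma)\mathsf{snr}}$.

For small $\gamma=\gamma(\epsilon)$ and $C_1\ge2$, a union bound over the $nk$ pairs excludes all these events. With $\kappa=1-\gamma/C_0$, the first two inequalities of (B.1) follow. The third holds if $b\to\infty$ or if $\delta\le\delta_0:=\kappa q/(12C_0^2)$.

In the remaining case, $\delta>\delta_0$ and $s/\log n\to\infty$. Then $m_{ia}=\mathbf 1\{i\in K_a\}+o(1)$, and (B.1) holds with $\kappa=q/8$ and $\gamma=\kappa/2$ instead. The constants below are chosen to serve both cases.

We also need large margin errors to be rare. Fix $\eta>0$, to be chosen in Step 4, and let
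$$T_a=\{j\notin K_a:|m_{ja}|>\eta\}.$$
For fixed $a$, the events $j\in T_a$ are independent, each of probability at most $2e^{-2\eta^2\mu^2}$. If $C_1$ is large in terms of $\eta$, then
$$\mathbb P(|T_a|\ge\eta s)\le\big(2ek\,e^{-2\eta^2\mu^2}/\eta\big)^{\eta s}\le e^{-\eta^3\mu^2s}.$$
So whp $|T_a|\le\eta s$ for all $a$.

**Step 2: eigenvectors.** Let $(\Lambda_a,u_a)$ be the top eigenpair of $M_{aa}$, with $u_a$ extended by zero and $\langle u_a,e_a\rangle\ge0$. Since $\|W_{aa}+E_{aa}\|=o(\delta s)$, we have $\Lambda_a=(1+o(1))\delta s$ and $\|u_a-e_a\|=o(1)$. The other eigenvalues of $M_{aa}$ are $o(\delta s)$. We claim that whp, for all $i$ and $a$,
$$(Mu_a)_i=\mu\,(m_{ia}+o(1)). \tag{B.2}$$
The term $\delta sP^*$ contributes $\mu(\mathbf 1\{i\in K_a\}+o(1))$, and $E$ contributes $o(\mu)$. It remains to show that $(W(u_a-e_a))_i=o(\mu)$.

Replace row and column $i$ of $A$ by their expectations, and denote the resulting objects by $M'$ and $u'$. The estimates above still apply, so $\|u'-e_a\|=o(1)$. The vector $u'$ is independent of row $i$ of $W$. By Hoeffding's inequality, whp for all $i$ and $a$,
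$$|(W(u'-e_a))_i|\le C\sqrt{\log n}\,\|u'-e_a\|=o(\mu),\qquad|(Wu')_i|\le C\mu .$$

Every degree other than $D_{ii}$ changes by at most one. So the entries of $M-M'$ outside row and column $i$ are $O(1/n)$. In row $i$ they equal $W_{ij}+o(\delta)$. Row $i$ of $M'$ has entries at most $2\delta$ in magnitude, so the eigenvalue equation gives $|u'_i|\le C/\sqrt s$. Consequently $\|(M-M')_{aa}u'\|\le C\mu$. The Davis–Kahan inequality now yields
$$\|u_a-u'\|\le C\mu/(\delta s)=C/\sqrt s .$$
Thus $|(W(u_a-u'))_i|\le C=o(\mu)$, which proves (B.2).

For $i\in K_a$, (B.2) gives $\sqrt s\,(u_a)_i=m_{ia}+o(1)\in[\gamma/2,2C_0]$. In particular $\hat P$ is entrywise nonnegative and $\Psi_0(\hat P)=\sum_a\Lambda_a$.

**Step 3: the certificate.** Put $\alpha=\kappa\delta s$. For $a\ne a'$ define, on the coordinates of $K_a$,
$$z^{aa'}=\alpha u_a-M_{aa'}u_{a'},\qquad\theta_{aa'}=\langle u_a,z^{aa'}\rangle=\alpha-u_a^\top Mu_{a'} .$$
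Then $\theta_{aa'}=\theta_{a'a}=(1+o(1))\alpha$ by (A.1). Also $z^{aa'}_i=\mu(y_{ia'}+o(1))$ by (B.2).

Let $B$ have zero diagonal blocks and
$$B_{aa'}=z^{aa'}(z^{a'a})^\top/\theta_{aa'}.$$
This matrix is symmetric and satisfies $B_{aa'}u_{a'}=z^{aa'}$. By (B.1), its entries outside the diagonal blocks lie in $[\gamma^2\delta/2,\ \ell/2]$. Hence
$$\langle B,X\rangle+\ell\|X_-\|_1\ge\tfrac12\gamma^2\delta\|X_{\rm off}\|_1. \tag{B.3}$$

By construction, $N=M+B-\alpha hh^\top$ satisfies $Nu_a=(\Lambda_a-\alpha)u_a$. Since $Qh=0$, it follows that
$$\langle N,X\rangle=\sum_a(\Lambda_a-\alpha)\,u_a^\top Xu_a+\langle M+B,Y\rangle .$$
Using $\|h\|^2=k$, we obtain the identity
$$\Psi_0(\hat P)-\Psi_0(X)=\sum_a(\Lambda_a-\alpha)(1-u_a^\top Xu_a)+\alpha h^\top(I-X)h+\langle B,X\rangle+2\ell\|X_-\|_1-\langle M+B,Y\rangle .$$
The numbers $1-u_a^\top Xu_a$ are nonnegative and sum to $\operatorname{tr}Y$. Together with (B.3), this gives a constant $\beta>0$, independent of $\eta$, such that
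$$\Psi_0(\hat P)-\Psi_0(X)\ge2\beta\delta\,\mathcal E(X)+\ell\|X_-\|_1-\langle M+B,Y\rangle. \tag{B.4}$$

**Step 4: the remainder.** The matrix $Q$ is block diagonal. Its $\ell_1\to\ell_1$ norm is at most $1+\max_a\|u_a\|_1\|u_a\|_\infty\le C$, so $\|Y_{\rm off}\|_1\le C\|X_{\rm off}\|_1$. Positive semidefiniteness gives $\|Y_{aa}\|_1\le s\operatorname{tr}Y_{aa}$. Hence $\|Y\|_1\le C\mathcal E(X)$.

Since $\|QP^*Q\|=o(1)$ and $\|E\|_\infty=o(\delta)$, we have
$$\langle\delta sP^*+E,\,Y\rangle=o(\delta)\,\mathcal E(X).$$
Because $Qu_a=0$, the multiples of $u_a$ in $z^{aa'}$ do not affect $\langle B,Y\rangle$. So $\langle B,Y\rangle=\langle B',Y\rangle$, where $B'$ has zero diagonal blocks and
$$B'_{ij}=\frac{(Mu_{a'})_i(Mu_a)_j}{\theta_{aa'}}=\frac\delta\kappa\big(m_{ia'}m_{ja}+o(1)\big)\qquad(i\in K_a,\ j\in K_{a'}).$$
The entries with $i\in T_{a'}$ and $j\in T_a$ form a symmetric matrix with at most $\eta s$ nonzero entries per row. Its norm is therefore at most $C\eta\delta s$. All other entries are at most $C\eta\delta$ in magnitude. Thus
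$$\langle B,Y\rangle\le C\eta\delta\,(s\operatorname{tr}Y+\|Y\|_1)\le C\eta\delta\,\mathcal E(X),$$
with $C$ independent of $\eta$. Choose $\eta$ so that $C\eta\le\beta/2$, and then choose $C_1$. Now (B.4) gives (4.1). ∎

### B.2 Proofs of Lemma 4.2 and Theorem 4.1

*Proof of Lemma 4.2.* Let $X_j$ be the $j$th column of $X$, and put $x_j=QX_j$ and $\xi_j=\|x_j\|\le1$. Since $X=X^2$, we have $Y=\sum_jx_jx_j^\top$. In particular $\sum_j\xi_j^2=t:=\operatorname{tr}Y$. Also put $\omega=h^\top(I-X)h$.

Separate the block containing $j$ from the other blocks, and use $h_i\asymp s^{-1/2}$. This gives
$$\|x_j\|_1\le\sqrt s\,\xi_j+C\sum_i|(X_{\rm off})_{ij}|\le\sqrt s\,\xi_j+C\sqrt s\,|(X_{\rm off}h)_j|+C\|(X_j)_-\|_1 .$$
The matrix $X_{\rm in}=X-X_{\rm off}$ satisfies $0\preceq X_{\rm in}\preceq I$ and $h^\top(I-X_{\rm in})h=t$. Therefore
$$\|X_{\rm off}h\|=\|(I-X_{\rm in})h-(I-X)h\|\le\sqrt t+\sqrt\omega .$$
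By the Cauchy–Schwarz inequality,
$$\sum_j\xi_j\|x_j\|_1\le C\sqrt s\,(t+\omega)+C\|X_-\|_1.$$
Apply (A.2) to each $x_j$ and sum over $j$. ∎

*Proof of Theorem 4.1.* Take $C$ large, so that both $\delta\sqrt s$ and $\ell$ are large multiples of $\sqrt{\log k}$. Lemmas 4.1 and 4.2 give, for all $X\in\mathcal F_k$,
$$\Psi_0(\hat P)-\Psi_0(X)\ge\tfrac12\beta\delta\,\mathcal E(X). \tag{B.5}$$
For every $X\in\mathcal F_n$,
$$\|X-\hat P\|_F^2\le2k-2\langle X,\hat P\rangle=2\operatorname{tr}Y.$$
Since $\Psi=\Psi_0$ at $\lambda=1/n$, this proves (4.2) and uniqueness. The remaining requirements of Definition 3.1 follow from the properties of the vectors $u_a$. ∎

### B.3 Proof of Lemma 4.3

By homogeneity, it suffices to prove that $\langle W,Y\rangle\le Cr^{1/4}\sqrt s$ whenever $\operatorname{tr}Y\le1$ and $\|Y\|_1\le s$.

**Step 1: reduction to Gaussian widths.** Write $Y=UU^\top$, where $U\in\mathbb R^{n\times r}$ has orthogonal columns of nonincreasing norm. For each power of two $d\le r$, collect the columns $d,\dots,2d-1$, padded with zeros, in a matrix $V=U\Theta$. Here $\Theta\in\mathbb R^{r\times d}$ and $\|\Theta\|\le1$. Then $Y$ is the sum of the matrices $VV^\top$, and $\|V\|\le d^{-1/2}$ and $\|V\|_F\le1$.

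Let $\mathcal V_d$ be the set of all $V$ that arise in this way. On this set,
$$\|VV^\top-V'V'^\top\|_F\le2d^{-1/2}\|V-V'\|_F .$$
By Hoeffding's inequality and (T2) with $z=\sqrt s$, whp all admissible $Y$ satisfy
$$\langle W,Y\rangle\le C\sum_dd^{-1/2}\big(w(\mathcal V_d)+\sqrt s\big). \tag{B.6}$$

**Step 2: a small dictionary for the rows.** Fix $Y$ and $d$. Let $v_i$ be the rows of $U$, and let $\rho_i=\sum_j|Y_{ij}|$. Zero rows are omitted. Diagonal dominance gives $Y\preceq\operatorname{diag}(\rho)$, and hence
$$\Sigma:=\sum_iv_iv_i^\top/\rho_i\preceq I.$$
Apply (T1) to the vectors $(v_j/\sqrt{\rho_j},\sqrt{\rho_j})\in\mathbb R^{r+1}$. We obtain weights, at most $N=4(r+1)$ of them nonzero, with
$$\Sigma\preceq\tilde\Sigma:=\sum_jw_jv_jv_j^\top/\rho_j\preceq9I,\qquad\sum_jw_j\rho_j\le9s .$$

Put $\tau_m=4^md^{-1/2}$. Let $\Pi_0$ be the spectral projector of $\tilde\Sigma$ on $[0,\tau_0]$. For $m\ge1$, let $\Pi_m$ be its spectral projector on $(\tau_{m-1},\tau_m]$. Only indices with $2^m\le6d^{1/4}$ occur. We have $V=\sum_mV_m$, where $V_m=U\Pi_m\Theta$ and $\|V_m\|_F\le1$. By Cauchy–Schwarz, the rows $x_i$ of $V_m$ satisfy
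$$\sum_i\|x_i\|\le\Big(\sum_i\rho_i\Big)^{1/2}\big(\operatorname{tr}\Theta^\top\Pi_m\Sigma\Pi_m\Theta\big)^{1/2}\le\sqrt{s\tau_md}=2^md^{1/4}\sqrt s. \tag{B.7}$$

For $m\ge1$, put $T=\tilde\Sigma^\dagger\Pi_m\Theta$. Then $V_m=U\tilde\Sigma T$, which means that
$$x_i=\sum_j\frac{w_j}{\rho_j}\,Y_{ij}\,T^\top v_j.$$
So there are $N$ unit vectors $z_j\in\mathbb R^d$, common to all rows, such that $x_i=\sum_jc_{ij}z_j$ and
$$\sum_{i,j}|c_{ij}|=\sum_jw_j\|T^\top v_j\|\le\sqrt{9s}\,\big(\operatorname{tr}T^\top\tilde\Sigma T\big)^{1/2}\le\sqrt{9sd/\tau_{m-1}}=6\cdot2^{-m}d^{3/4}\sqrt s. \tag{B.8}$$

**Step 3: the width.** Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^d$. Fix a $d^{-1/2}$-net of the unit sphere with at most $(3\sqrt d)^d$ points. For an $N$-tuple $Z'=(z'_j)$ of net points, define
$$\mathcal K=\{g:\ \|g\|\le2\sqrt d,\ \ |\langle g,z_j'\rangle|\le\vartheta_m\text{ for all }j\},\qquad\vartheta_m^2=2\log(16^mN/d).$$
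By (T4),
$$\mathbb P(g\in\mathcal K)\ge\tfrac34\big(1-e^{-\vartheta_m^2/2}\big)^N\ge\tfrac12e^{-2d\,16^{-m}}.$$
Put $\Delta_i=\operatorname{dist}(g_i,\mathcal K)$ and $a_m^2=8d\,16^{-m}+4\log(2k)$. By (T3),
$$\mathbb E\exp\big((\Delta_i^2-a_m^2)_+/4\big)\le1+1/k .$$
Let $\Xi_m^2=\max_{Z'}\sum_i(\Delta_i^2-a_m^2)_+$. Since $(1+1/k)^n\le e^s$, independence and Jensen's inequality give
$$\mathbb E\,\Xi_m^2\le4\big(s+Nd\log(3\sqrt d)\big).$$

Given $V_m$ with $m\ge1$, choose $Z'$ to approximate its dictionary $(z_j)$. For $m=0$ choose any $Z'$. Let $g_i'$ be the point of $\mathcal K$ nearest to $g_i$. Then
$$\sum_i\langle g_i,x_i\rangle\le\sum_i\langle g_i',x_i\rangle+a_m\sum_i\|x_i\|+\Xi_m .$$
For $m=0$, the first sum on the right is at most $2\sqrt d\sum_i\|x_i\|$. For $m\ge1$ we have $|\langle g_i',z_j\rangle|\le\vartheta_m+2$, so that sum is at most $(\vartheta_m+2)\sum_{i,j}|c_{ij}|$. Insert (B.7) and (B.8), and sum over the $O(\log 2d)$ values of $m$:
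$$w(\mathcal V_d)\le C\Big(d^{3/4}\sqrt{s\log(2r/d)}+\sqrt{sd\log k}+\log(2d)\sqrt{s+rd\log r}\Big).$$

Substituting in (B.6) and summing over $d$ yields
$$\langle W,Y\rangle\le C\Big(r^{1/4}\sqrt s+\sqrt{s\log k}\,\log r+\sqrt r\,\log^{5/2}r\Big).$$
The first term dominates, because $k\le r\le\min\{n,s^2/\log^{10}n\}$. ∎

### B.4 Proofs of Theorems 4.2(a) and 4.3(a)

In both cases $s/\log n\to\infty$, so Lemma 4.1 applies.

For $X\in\mathcal F_r$, the matrix $Y$ has rank at most $r$. Lemma 4.3 gives $\langle W,Y\rangle\le Cr^{1/4}\mathcal E(X)/\sqrt s$. For $X\in\mathcal F_n$, (A.1) gives $\langle W,Y\rangle\le C\sqrt n\operatorname{tr}Y\le C\sqrt k\,\mathcal E(X)/\sqrt s$.

Under the respective hypotheses on $\mathsf{snr}$, each bound is at most $\frac12\beta\delta\,\mathcal E(X)$. So (B.5) holds on the feasible set, and recovery follows as in B.2. ∎

### B.5 Proof of Lemma 4.4

Let $X$ be feasible, with $\langle P^*,X\rangle\ge k/2$ and $\langle M,X\rangle\le u$. Then $\|X\|_1\ge s\langle P^*,X\rangle\ge n/2$ and $\langle J,X\rangle\le n$. Note also that $\ell+\nu\ge0$. In each case below we exhibit a strictly better feasible matrix.

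- If $\nu\le0$, then
$$\Psi(X)=\langle M,X\rangle-\nu\langle J,X\rangle-2(\ell+\nu)\|X_-\|_1\le u-\nu n<\Psi(X^\circ).$$
- If $0<\nu\le8u/n$, then $\Psi(X)\le u<18u-2\nu n\le\Psi(X^\circ)$.
- If $\nu>8u/n$, then $\Psi(X)\le u-\nu n/2<-u-\nu n/4$. A coordinate projector of rank $k$ has value at least $-k-\nu k\ge-u-\nu n/4$. ∎

### B.6 Proof of Theorem 4.2(b)

**The hub matrix.** Let $m=k-1$ if $r\le2k$, and $m=r-1$ otherwise. Then $m\asymp r$ and $m=o(n)$. Fix a set $H$ of $m$ vertices, the hubs, and let $R$ be its complement. Put $e=\mathbf 1_R/\sqrt{|R|}$.

Let $O$ be the matrix $W_{RH}$ with each column centered. For a small constant $c_1$, define
$$\varepsilon^2=\frac{c_1}{kn}\sqrt{\frac m{\log n}},\qquad V=\begin{pmatrix}I_m\\ \varepsilon O\end{pmatrix},\qquad X^\circ=ee^\top+\alpha V\Omega V^\top,$$
where the rows of $V$ are indexed by $H$ and then by $R$. The remaining parameters are as follows.

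- If $m=k-1$, take $\alpha=1$ and $\Omega=(V^\top V)^{-1}$.
- Otherwise, take $\alpha=(k-1)/\|V\|_F^2$ and $\Omega=I$.

We have $V^\top e=0$ and
$$\|V^\top V-I\|\le C\varepsilon^2n\le\frac{C\sqrt m}{k\sqrt{\log n}}=o(1).$$
In the first case $X^\circ$ is a projector of rank $k$. In the second case $\alpha\|V\|^2\le2k/m\le1$. So in both cases $X^\circ\in\mathcal F_r$, $\alpha\asymp k/m$, and $\|\Omega-I\|\le C/\sqrt m$.

The scale of the gain is
$$G:=\alpha\varepsilon nm\asymp\sqrt{kn}\,(r/\log n)^{1/4}.$$
Our hypotheses give $\sqrt{kn}=o(G)$, $m=o(G)$ and $G=o(n)$.

**The block $R\times R$.** Whp $|\langle W_{iH},W_{jH}\rangle|\le C\sqrt{m\log n}$ for all distinct $i,j\in R$. Centering changes each row of $W_{RH}$ by a vector of norm at most $C$, by (A.1). Hence the off-diagonal entries of $O\Omega O^\top$ are $O(\sqrt{m\log n})$, with a constant independent of $c_1\le 1$. The off-diagonal entries of $X^\circ_{RR}$ are therefore at least $1/n-Cc_1/n$, which is nonnegative for small $c_1$.

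So this block has no negative entries, and its $\ell_1$ norm is $|R|$. Its contribution to $\langle W,X^\circ\rangle$ is at most, in magnitude,
$$\|W\|\,(1+C\alpha\varepsilon^2nm)\le C\sqrt n\,(1+\varepsilon G)=o(G).$$

**The block $H\times H$.** Its $\ell_1$ norm is at most $\alpha(m+m^{3/2}\|\Omega-I\|)\le Ck=o(G)$.

**The blocks $R\times H$ and $H\times R$.** We have $X^\circ_{RH}=\alpha\varepsilon O\Omega$ and $\|O\Omega-W_{RH}\|_F\le C\sqrt n$. Thus
$$\|X^\circ_{RH}-\alpha\varepsilon W_{RH}\|_1\le C\alpha\varepsilon n\sqrt m=o(G).$$
All but an $o(1)$ fraction of these pairs join different clusters. For such a pair,
$$\mathbb E\big[W_{ij}^2-2q(W_{ij})_-\big]=q(1-q)(1-2q)>0 .$$

**Comparison.** Combining the blocks with the law of large numbers gives, whp,
$$\langle W,X^\circ\rangle-2q\|X^\circ_-\|_1=\big(2q(1-q)(1-2q)+o(1)\big)G,\qquad\|X^\circ\|_1=n+\Theta(G)\in[n,2n].$$
The hypothesis on $\mathsf{snr}$ gives $\delta n\le C\sqrt c\,G$. Hence $|\langle E,X^\circ\rangle|=o(G)$ by (A.3). Also $\langle P^*,X^\circ\rangle\ge0$. Since $\ell=q$, we conclude that $\Psi_0(X^\circ)\ge c_2G$, where $c_2>0$ is independent of $c$.

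On the other hand, every feasible $X$ with $X_{\rm off}=0$ satisfies
$$\langle M,X\rangle\le k\max_a\|M_{aa}\|\le C(\delta n+\sqrt{kn}).$$
This is at most $c_2G/18$ when $c$ is small. Lemma 4.4 completes the proof. ∎

### B.7 Proof of Theorem 4.3(b)

Let $\Pi=I-J/n$ and
$$\tilde W=\Pi W\Pi-\frac{\operatorname{tr}(\Pi W\Pi)}{n-1}\,\Pi.$$
This is the orthogonal projection of $W$ onto the symmetric matrices with zero trace and zero row sums. By (A.1),
$$\|\tilde W\|_\infty\le5,\qquad\|\tilde W\|\le C_2\sqrt n,\qquad\|W-\tilde W\|_F\le C\sqrt n,$$
where we may take $C_2\ge10$. In a graph, the off-diagonal entries of $W$ are bounded away from zero. Hence $\langle W,\tilde W\rangle=\|\tilde W\|_F^2\ge c'n^2$.

Define
$$X^\circ=\frac Jn+\frac{k-1}{n-1}\Big(\Pi+\frac{\tilde W}{C_2\sqrt n}\Big)\in\mathcal F_n .$$
Since $k\le\sqrt n$, all entries of $X^\circ$ are nonnegative, and $\|X^\circ\|_1=n$. The hypothesis on $\mathsf{snr}$ gives $\delta n\le C\sqrt c\,k\sqrt n$. By (A.1) and (A.3), it follows that $\Psi_0(X^\circ)\ge c_3k\sqrt n$ for every $b\ge0$, with $c_3>0$ independent of $c$.

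Now let $X\in\mathcal F_n$ satisfy $t:=k-\langle P^*,X\rangle\le\eta k$, where $\eta\le1/2$. Split $X-P^*$ into four blocks according to $P^*$ and $I-P^*$. Its nuclear norm is then at most $2t+2\sqrt{kt}\le4\sqrt\eta\,k$.

We also have $\langle W,P^*\rangle\le Ck\sqrt s$. Since $\|X\|_1\le n\sqrt k$ and $k\ge\log^2n$, (A.3) gives $|\langle E,X\rangle|=o(k\sqrt n)$. Therefore
$$\langle M,X\rangle\le\big(C\sqrt c+C\sqrt\eta+o(1)\big)k\sqrt n .$$
For small $\eta$ and $c$, Lemma 4.4 shows that $X$ is not a minimizer for any $\lambda\ge0$. So every minimizer has $\langle P^*,P^*-X\rangle>\eta k$, and hence $\|X-P^*\|_F^2\ge\eta^2k$. Decreasing $c$ to at most $\eta^2$ finishes the proof. ∎

## References

[ABKK17] N. Agarwal, A. S. Bandeira, K. Koiliaris, and A. Kolla. "Multisection in the stochastic block model using semidefinite programming". In: *Compressed Sensing and its Applications* (2017).

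[ACBL13] A. Amini, A. Chen, P. Bickel, and E. Levina. "Pseudo-likelihood methods for community detection in large sparse networks". In: *Annals of Statistics* 41 (2013).

[AFWZ20] E. Abbe, J. Fan, K. Wang, and Y. Zhong. "Entrywise eigenvector analysis of random matrices with low expected rank". In: *Annals of Statistics* 48 (2020).

[BKW20] A. S. Bandeira, D. Kunisky, and A. S. Wein. "Average-case integrality gap for non-negative principal component analysis". arXiv:2012.02243.

[BSS12] J. Batson, D. Spielman, and N. Srivastava. "Twice-Ramanujan sparsifiers". In: *SIAM Journal on Computing* 41 (2012).

[CMSW25] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. "Stochastic block models with many communities and the Kesten–Stigum bound". In: *COLT* (2025).

[CX16] Y. Chen and J. Xu. "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices". In: *Journal of Machine Learning Research* 17 (2016).

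[GFL26] S. Guo, E. X. Fang, and J. Lu. "Tightness and error exponents of SDP with logarithmically many communities". arXiv:2610.09303.

[Glu88] E. D. Gluskin. "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces". In: *Matematicheskii Sbornik* 136 (1988).

[HWX16] B. Hajek, Y. Wu, and J. Xu. "Semidefinite programs for exact recovery of a hidden community". In: *COLT* (2016).

[IMPV17] T. Iguchi, D. Mixon, J. Peterson, and S. Villar. "Probably certifiably correct k-means clustering". In: *Mathematical Programming* 165 (2017).

[Kha67] C. G. Khatri. "On certain inequalities for normal distributions and their applications to simultaneous confidence bounds". In: *Annals of Mathematical Statistics* 38 (1967).

[Lu+18] C. Lu et al. "Nonconvex sparse spectral clustering by alternating direction method of multipliers and its convergence analysis". In: *AAAI* (2018).

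[LYL16] C. Lu, S. Yan, and Z. Lin. "Convex sparse spectral clustering: single-view to multi-view". In: *IEEE Transactions on Image Processing* 25 (2016).

[Mau91] B. Maurey. "Some deviation inequalities". In: *Geometric and Functional Analysis* 1 (1991).

[MNS16] E. Mossel, J. Neeman, and A. Sly. "Consistency thresholds for the planted bisection model". In: *Electronic Journal of Probability* 21 (2016).

[NJW02] A. Ng, M. Jordan, and Y. Weiss. "On spectral clustering: analysis and an algorithm". In: *NIPS* (2002).

[PW17] A. Perry and A. S. Wein. "A semidefinite program for unbalanced multisection in the stochastic block model". In: *SampTA* (2017).

[PZ18] S. Park and H. Zhao. "Spectral clustering based on learning similarity matrix". In: *Bioinformatics* 34 (2018).

[Sid67] Z. Šidák. "Rectangular confidence regions for the means of multivariate normal distributions". In: *Journal of the American Statistical Association* 62 (1967).

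[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wan+19] Z. Wang, B. Liu, S. Chen, S. Ma, L. Xue, and H. Zhao. "Manifold proximal linear methods for sparse spectral clustering with application to single-cell data analysis". Manuscript, 2019. Revised as arXiv:2007.09524.

[ZZ16] A. Y. Zhang and H. H. Zhou. "Minimax rates of community detection in stochastic block models". In: *Annals of Statistics* 44 (2016).
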